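\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
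\numberwithin{equation}{section}

\title{\bf The Exact Error Tolerance of the Proximal Point Method\\ with Applications to Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Rockafellar's relative error criterion for the proximal point method asks for summable tolerances. For convex minimization, Khanh, Mordukhovich and Tran showed that any constant tolerance below $1/2$ can be used, provided that the iterates do not escape to infinity and the Kurdyka-\L ojasiewicz (KL) property holds. We determine the threshold for constant tolerances for every nonconstant maximal monotone operator $T$ on $\R^n$. It equals $\min\{1/2,\cos\theta(T)\}$, where $\theta(T)$ is the supremum of the sector angles of the tangent spaces to the graph of $T$. Below the threshold, every inexact sequence has finite length and converges to a solution whenever one exists, in every Euclidean metric. No potential, correction step, boundedness assumption, error bound, or KL property is needed. Above the threshold, the method has a nonconstant periodic orbit for some Euclidean metric and some solvable right-hand side. In particular, the tolerance $1/2$ of convex minimization remains valid exactly for the operators of angle at most $\pi/3$, which include all 3-cyclically monotone ones.}

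\section{Introduction}\label{sec:intro}

We study the {\em monotone inclusion}
\begin{equation}\label{inclusion}
\text{find }\;x\in\R^n\;\text{ such that }\;0\in T(x),
\end{equation}
where $T\colon\R^n\rightrightarrows\R^n$ is maximal monotone. The {\em proximal point method} solves \eqref{inclusion} by iterating the resolvent $(I+\lambda T)^{-1}$ with $\lambda>0$. The resolvent is usually computed by an inner iteration, which needs a stopping rule. Criterion (B) of Rockafellar \cite{rock76} accepts $x^{k+1}$ when
\begin{equation}\label{critB}
\norm{x^{k+1}-(I+\lambda T)^{-1}(x^k)}\le\nu_k\norm{x^{k+1}-x^k},
\end{equation}
where $\sum_k\nu_k<\infty$. The relative accuracy required of the inner solver thus increases without bound, and one would prefer a {\em constant tolerance} $\nu_k\equiv\nu$.

Han and He \cite{hanhe} weakened summability to square summability in the residual form of this criterion. Solodov and Svaiter \cite{ss-proj,ss-hpe} observed that a constant tolerance may destroy convergence, and they restored it by adding a projection or extragradient step. The choice between vanishing tolerances and a correction step persists in recent work; see the discussion by Li, Rockafellar and Sun \cite{lrs}. Nonsummable errors can also be handled by regularization \cite{lmt} or under strong monotonicity, where the resolvent is a contraction.

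Khanh, Mordukhovich and Tran \cite{kmt} took another route for $T=\partial g$ with $g$ convex. They treated the method as inexact gradient descent on the Moreau envelope of $g$ and allowed any constant $\nu<1/2$ with no correction. Their theorem says that either $\norm{x^k}\to\infty$ or all accumulation points are solutions, and that the sequence converges if the envelope has the KL property at such a point. Convex functions may fail to have this property \cite{bdlm}. They contrast their argument, which uses an objective function, with Rockafellar's, which uses monotonicity \cite[Remark~4.4(iii)]{kmt}. This leads to the question: {\em which property of a monotone operator makes a constant tolerance safe, and how large can the tolerance be?}

We answer both parts. To each $T$ we attach an {\em angle} $\theta(T)\in[0,\pi/2]$. For a $\mathcal C^1$ operator, it is the half-angle of the smallest sector about the positive real axis that contains the numerical ranges of all Jacobians. Subdifferentials have angle $0$, and nonzero skew-symmetric matrices have angle $\pi/2$. Put
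\begin{equation}\label{threshold}
\nu(T):=\min\Big\{\frac12,\ \cos\theta(T)\Big\}.
\end{equation}
Our main results, Theorems~\ref{thm:conv} and \ref{thm:sharp}, are the following:
\begin{itemize}
\item If $\nu<\nu(T)$ and \eqref{inclusion} is solvable, then every sequence satisfying \eqref{critB} with $\nu_k\equiv\nu$ converges to a solution, and
\[
\sum_{k=1}^\infty\norm{x^{k+1}-x^k}\le C\dist\big(x^1,T^{-1}(0)\big),
\]
where $C$ depends only on $n$ and $\nu(T)-\nu$. This holds for every $\lambda$ and every Euclidean metric.
\item If $\nu>\nu(T)$ and $T$ is not constant, then there are a Euclidean metric and a point $\bar u$ in the range of $T$ for which the method applied to $T-\bar u$ has a nonconstant periodic orbit.
\end{itemize}
Thus \eqref{threshold} is the exact threshold of each individual operator, when safety is required for all metrics and all solvable right-hand sides. It is positive if and only if $\theta(T)<\pi/2$. As far as we know, no such result was available for operators without a potential. Worst-case analyses of relative errors in convex minimization, such as \cite{vg}, rest on the decrease of the objective.

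The proof has two parts. The first replaces the objective by an inequality for closed cycles (Theorem~\ref{thm:cycle}). We obtain it by extending a cycle to a holomorphic curve and applying the sector condition along this curve. The use of a frequency-domain multiplier follows Zames and Falb \cite{zf} and Megretski and Rantzer \cite{mr}. Conjugate harmonic functions play a related role in \cite{kaplan,phase}, and the Schwarz-Christoffel map that we use is of the kind found in Wick's analysis of Hall plates \cite{wick}. The second part turns the cycle inequality into a length bound by tracking convex hulls of future iterates. This idea goes back to Manselli and Pucci \cite{mp}. It gives finite length of exact proximal sequences of convex functions \cite{dddl}; see \cite{ddd,st} for extensions. Our sequences need not be self-contracted, so we prove the required geometric estimate directly.

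Section~\ref{sec:prelim} defines the angle and estimates it for standard classes of operators. Section~\ref{sec:cycle} establishes the cycle inequality. Section~\ref{sec:method} contains the convergence theorem and its converse, and Section~\ref{sec:appl} gives applications.

\section{Preliminaries and Discussions}\label{sec:prelim}

We write $\ip{\xi,\eta}=\sum_j\xi_j\overline{\eta_j}$ on $\R^n$ and $\C^n$, and $\B$ for the closed Euclidean unit ball. A {\em metric} is a symmetric positive definite matrix $H$, with norm $\norm{x}_H:=\ip{Hx,x}^{1/2}$. Throughout, $T$ is maximal monotone and
\[
J_H:=(I+H^{-1}T)^{-1},\qquad J:=J_I,\qquad R:=I-J.
\]
The choice $H=\lambda^{-1}I$ gives the resolvent in \eqref{critB}. We use the following standard facts from \cite{bc}. The mappings $J$ and $R$ are firmly nonexpansive, hence $1$-Lipschitz and maximal monotone, and $R^{-1}(0)=T^{-1}(0)$. If a firmly nonexpansive mapping of $\R^n$ has a fixed point, then its fixed points form a closed convex set and its iterates converge to a point of that set.

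By Minty's theorem, $\pi_H(y,u):=y+H^{-1}u$ is a bi-Lipschitz bijection of $\gph T$ onto $\R^n$, and $J_H$ is the first component of $\pi_H^{-1}$. Following \cite{rock85}, we call $(y,u)\in\gph T$ a {\em smooth point} if $\pi_H^{-1}$ is differentiable at $\pi_H(y,u)$. The range $L\subset\R^n\times\R^n$ of the derivative is the {\em tangent space} at $(y,u)$. These notions do not depend on $H$. Indeed, the transition maps $\pi_{H'}\circ\pi_H^{-1}$ are bi-Lipschitz, and if a bi-Lipschitz bijection of $\R^n$ is differentiable at a point, then its inverse is differentiable at the image of that point. Monotonicity gives $\ip{\eta,\xi}\ge0$ for all $(\xi,\eta)\in L$.

For $\theta\in[0,\pi/2]$, let $\Sigma_\theta:=\{re^{i\psi}\mid r\ge0,\ |\psi|\le\theta\}$. A real matrix $A$ is {\em $\theta$-sectorial} if $\ip{A\xi,\xi}\in\Sigma_\theta$ for all $\xi\in\C^n$. Such matrices form a closed convex cone.

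\begin{Definition}\label{def:angle}
The {\em angle} $\theta(T)$ is the smallest $\theta\in[0,\pi/2]$ such that
\[
\ip{\eta,\xi}\in\Sigma_\theta\quad\text{for all }\;(\xi,\eta)\in L+iL
\]
and all tangent spaces $L$ at smooth points of $\gph T$.
\end{Definition}

\begin{Remark}\label{rem:inv}
The angle is unchanged when $T$ is replaced by $T-\bar u$ or by $H^{-1/2}TH^{-1/2}$. The substitution $x\mapsto H^{1/2}x$ turns $J_H$ into the ordinary resolvent of the latter operator and $\norm{\cdot}_H$ into $\norm{\cdot}$. It therefore suffices to prove convergence for $H=I$.
\end{Remark}

We also use two elementary facts about the mollifications $F*\varrho_r$ of a locally Lipschitz mapping $F$. If $\nabla F$ belongs almost everywhere to a closed convex set, then $\nabla(F*\varrho_r)$ belongs to it everywhere. Moreover, $\nabla(F*\varrho_r)(x)\to\nabla F(x)$ as $r\downarrow0$ at every point where $F$ is differentiable.

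The next proposition estimates the angle. Its second part concerns the {\em angle-bounded} operators studied by Brezis and Browder \cite{bb} and by Baillon and Haddad \cite{bh}.

\begin{Proposition}\label{prop:classes}
The following assertions hold:
\begin{enumerate}[\bf(i)]
\item Let $F\colon\R^n\to\R^n$ be monotone and locally Lipschitz, with $\nabla F$ almost everywhere $\theta$-sectorial. Let $g$ be proper, lower semicontinuous (l.s.c.), and convex. Then $\theta(F+\partial g)\le\theta$.
\item Suppose that for some $\sigma\ge1$ we have
\begin{equation}\label{anglebdd}
\ip{u-w,z-y}\le\sigma\ip{u-v,x-y}\quad\text{for all }\;(x,u),(y,v),(z,w)\in\gph T.
\end{equation}
Then $\cos\theta(T)\ge1/(2\sqrt\sigma)$. In particular, $\theta(T)\le\pi/3$ if $T$ is 3-cyclically monotone, which is the case $\sigma=1$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) Let $\mathcal K$ be the set of real matrices $M$ with $\ip{h,Mh}-\norm{Mh}^2\in\Sigma_\theta$ for all $h\in\C^n$. It is closed, and it is convex because $\norm{Mh}^2$ is convex in $M$ and $\Sigma_\theta+[0,\infty)=\Sigma_\theta$. An operator has angle at most $\theta$ exactly when the Jacobian of its resolvent lies in $\mathcal K$ wherever it exists.

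Let $e_\varepsilon g$ be the Moreau envelope of $g$. The operator $F+\nabla e_\varepsilon g$ is locally Lipschitz with almost everywhere $\theta$-sectorial Jacobian. Its resolvent $J^\varepsilon$ is locally bi-Lipschitz, so $\nabla J^\varepsilon\in\mathcal K$ almost everywhere. Let $J$ be the resolvent of the maximal monotone operator $F+\partial g$. Given $x$, write $x=y+F(y)+v$ with $y=J(x)$ and $v\in\partial g(y)$. Since $\nabla e_\varepsilon g(y+\varepsilon v)=v$, we have $y+\varepsilon v=J^\varepsilon(x_\varepsilon)$ for some $x_\varepsilon\to x$. Thus the nonexpansive maps $J^\varepsilon$ converge to $J$ pointwise, and hence locally uniformly. The mollifications of $J$ therefore have Jacobians in $\mathcal K$, and so does $J$ wherever it is differentiable.

(ii) Take $(y,v)$ in \eqref{anglebdd} to be a smooth point, and let the other two points approach it along tangent directions. This gives $\ip{\eta-\eta',\xi'}\le\sigma\ip{\eta,\xi}$ for $(\xi,\eta),(\xi',\eta')\in L$. Adding the inequalities for real and imaginary parts, we get $\re\ip{\eta-\eta',\xi'}\le\sigma\re\ip{\eta,\xi}$ on $L+iL$. If $\ip{\eta,\xi}=re^{i\psi}$ with $r>0$, the choice $(\xi',\eta')=\sqrt\sigma e^{i\psi}(\xi,\eta)$ yields $\sqrt\sigma\le2\sigma\cos\psi$.
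\end{proof}

\section{Cycle Inequality for Monotone Operators}\label{sec:cycle}

The aim of this section is to show that a closed cycle cannot have small relative errors in the mean square sense. Fix $\beta\in(0,\pi/6]$, put $\gamma:=\beta/\pi$, and consider the even, $\pi$-periodic, locally integrable weight
\[
w(t):=|\sin t|^{-1/2-\gamma}\,|\cos t|^{-1/2+\gamma}.
\]
Let $\widetilde w(\vartheta):=w(\pi/4-\vartheta)$. For $a\in[-1,1]$, define
\[
K_c(a):=\int_{-\pi/4}^{\pi/4}\widetilde w(\vartheta)\cos a\vartheta\,d\vartheta>0,\qquad
K_s(a):=\int_{-\pi/4}^{\pi/4}\widetilde w(\vartheta)\sin a\vartheta\,d\vartheta,\qquad
\phi(a):=2\arctan\frac{K_s(a)}{K_c(a)}.
\]
Then
\begin{equation}\label{W}
W(a):=\int_0^{\pi/2}w(t)e^{iat}\,dt=e^{i\pi a/4}\big(K_c(a)-iK_s(a)\big),\qquad
\frac{\overline{W(a)}}{W(a)}=e^{-i\pi a/2}e^{i\phi(a)}.
\end{equation}
We first estimate the phase $\phi$.

\begin{Lemma}\label{lem:phase}
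For $a\in[-1,1]$, the numbers $\tau:=\tan(\pi a/4)$ and $p:=\tan(\phi(a)/2)$ satisfy
\[
|p|\le|\tau|\quad\text{and}\quad 2p\tau\ge(p^2+\tau^2)\sin\beta.
\]
\end{Lemma}
\begin{proof}
Both $p$ and $\tau$ are odd in $a$, so let $0<a\le1$. The inequality $|p|\le\tau$ holds because $|a\vartheta|\le\pi a/4$ in the integrals. The function $2t/(1+t^2)$ increases on $[0,1]$ and equals $\sin\beta$ at $t=\tan(\beta/2)$. It thus remains to prove that $p\ge\tau\tan(\beta/2)$.

The formula $\int_0^{\pi/2}\tan^r t\,dt=\pi/(2\cos(\pi r/2))$ for $|r|<1$ gives
\[
\frac{\im W(1)}{\re W(1)}=\frac{\cos(\pi/4+\beta/2)}{\cos(\pi/4-\beta/2)}=\tan\Big(\frac\pi4-\frac\beta2\Big).
\]
Hence $K_s(1)=K_c(1)\tan(\beta/2)$ by \eqref{W}. For $0<\vartheta<\pi/4$ we have $\widetilde w(\vartheta)\ge\widetilde w(-\vartheta)$ and $\sin a\vartheta\ge a\sin\vartheta$. Therefore
\begin{equation}\label{Ks}
K_s(a)\ge aK_s(1)=aK_c(1)\tan(\beta/2).
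\end{equation}

To estimate $K_c$, note that $\widetilde w\cos2\vartheta$ vanishes at $\pm\pi/4$ and has derivative $(2\gamma-\sin2\vartheta)\widetilde w$. Integrating the derivative of $\widetilde w\cos2\vartheta\sin\vartheta$, we obtain
\[
\int_{-\pi/4}^{\pi/4}2\widetilde w\sin^2\vartheta\cos\vartheta\,d\vartheta=\chi K_c(1),\quad\text{where }\;\chi:=\frac12+\gamma\tan\frac\beta2<0.55.
\]
The classical expansion
\[
\frac{\cos a\vartheta}{\cos\vartheta}=1+\sum_{j=1}^\infty\frac{(1^2-a^2)(3^2-a^2)\cdots((2j-1)^2-a^2)}{(2j)!}\sin^{2j}\vartheta
\]
has nonnegative coefficients. Its left-hand side is therefore a convex function of $\sin^2\vartheta\in[0,1/2]$, and so it is at most $1+2(\sqrt2\cos(\pi a/4)-1)\sin^2\vartheta$. Multiplying by $\tau\widetilde w\cos\vartheta$ and integrating gives
\[
\tau K_c(a)\le K_c(1)\,h(\pi a/4),\quad\text{where }\;h(t):=(1-\chi)\tan t+\sqrt2\,\chi\sin t.
\]
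On $[0,\pi/4]$ we have $h''(t)=\big(2(1-\chi)\cos^{-3}t-\sqrt2\chi\big)\sin t\ge0$, while $h(0)=0$ and $h(\pi/4)=1$. Thus $h(\pi a/4)\le a$ and $\tau K_c(a)\le aK_c(1)$. Together with \eqref{Ks}, this yields $p\ge\tau\tan(\beta/2)$.
\end{proof}

For an $N$-periodic sequence $\{y_k\}\subset\R^n$, write
\[
y_k=\sum_{m=0}^{N-1}\widehat y_m e^{ik\omega_m},\quad\text{where }\;\omega_m:=\frac{2\pi m}{N},\quad\text{and put }\;a_m:=1-\frac{2m}N,\quad s_m:=2\sin\frac{\omega_m}2.
\]
Note that $1-e^{-i\omega_m}=s_me^{i\pi a_m/2}$. The next proposition is our substitute for cyclic monotonicity.

\begin{Proposition}\label{prop:mult}
If $\theta(T)\le\pi/2-\beta$, then every $N$-periodic sequence $\{(y_k,u_k)\}\subset\gph T$ satisfies
\begin{equation}\label{mult}
\sum_{m=1}^{N-1}s_m\re\big(e^{i\phi(a_m)}\ip{\widehat y_m,\widehat u_m}\big)\ge0.
\end{equation}
\end{Proposition}
\begin{proof}
We first reduce to smooth operators. The Yosida approximation $T_\varepsilon$, defined by $T_\varepsilon(y+\varepsilon u):=u$ for $(y,u)\in\gph T$, is Lipschitz. Where its Jacobian exists, it maps $\xi+\varepsilon\eta$ to $\eta$ for $(\xi,\eta)$ in a tangent space of $\gph T$. This Jacobian is $(\pi/2-\beta)$-sectorial, since $\ip{\eta,\xi+\varepsilon\eta}=\ip{\eta,\xi}+\varepsilon\norm{\eta}^2$. The same is then true for the mollifications of $T_\varepsilon$, whose values at $y_k+\varepsilon u_k$ tend to $u_k$. As \eqref{mult} is preserved under limits, we may assume that $u_k=F(y_k)$, where $F$ is $\mathcal C^1$ with $(\pi/2-\beta)$-sectorial Jacobians.

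Next we extend the cycle to a holomorphic curve. Put
\[
c_m:=\frac{(1-e^{-i\omega_m})\,\widehat y_m}{W(a_m)\cos\beta},\qquad E(\zeta):=\sum_{m=1}^{N-1}c_me^{-ia_m\zeta}.
\]
Since $a_{N-m}=-a_m$ and $c_{N-m}=\overline{c_m}$, the function $E$ maps $\R$ into $\R^n$. On the half-plane $\zeta=t+i\sigma$, $\sigma>0$, let $\Phi$ be a primitive of
\[
\Phi'(\zeta):=2e^{i(\pi/4-\beta/2)}\,(1-e^{2i\zeta})^{-1/2-\gamma}(1+e^{2i\zeta})^{-1/2+\gamma}\,e^{i\zeta}E(\zeta),
\]
with principal branches. This is a power series in $e^{2i\zeta/N}$ without constant term. Hence $\Phi$ is $N\pi$-periodic, and as $\sigma\to\infty$ it tends to a constant while $\Phi'$ tends to zero, uniformly in $t$. For $0\le r\le1$ we have $|1-re^{2it}|\ge|\sin t|$ and $|1+re^{2it}|\ge|\cos t|$. So $\norm{\Phi'(t+i\sigma)}$ is bounded by a constant multiple of $w(t)$. As $\sigma\downarrow0$, it follows that $\Phi'(\cdot+i\sigma)$ converges in $L^1(0,N\pi)$ and that $\Phi(\cdot+i\sigma)$ converges uniformly to an absolutely continuous function.

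Let $I_k^+:=(k\pi,k\pi+\pi/2)$ and $I_k^-:=(k\pi-\pi/2,k\pi)$. For $t\in I_0^\pm$ we have $1-e^{2it}=2|\sin t|e^{i(t\mp\pi/2)}$ and $1+e^{2it}=2e^{it}\cos t$. The boundary values are therefore
\[
\Phi'=i(-1)^kwE\;\text{ on }\;I_k^+,\qquad\Phi'=e^{-i\beta}(-1)^kwE\;\text{ on }\;I_k^-.
\]
Define $P:=\re\Phi$ and $V:=\im(e^{i\beta}\Phi)$. Then $P$ is constant on each $I_k^+$, and $V$ is constant on each $I_k^-$. Using $(-1)^ke^{-ia_mk\pi}=e^{ik\omega_m}$ and \eqref{W}, we compute
\begin{align*}
\int_{I_k^-}P_t\,dt&=\cos\beta\sum_{m=1}^{N-1}c_mW(a_m)e^{ik\omega_m}=y_k-y_{k-1},\\
\int_{I_k^+}V_t\,dt&=\cos\beta\sum_{m=1}^{N-1}c_m\overline{W(a_m)}e^{ik\omega_m}=\sum_{m=1}^{N-1}s_me^{i\phi(a_m)}\widehat y_me^{ik\omega_m}.
\end{align*}
By the first identity, we can choose the constant of integration so that $P=y_k$ on $I_k^+$ for all $k$.

Finally, consider
\[
\Gamma(\sigma):=\int_0^{N\pi}\ip{F(P),V_t}(t+i\sigma)\,dt.
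\]
By the second identity and Parseval's formula, $\Gamma(0+)$ is $N$ times the left-hand side of \eqref{mult}. Also, $\Gamma(\sigma)\to0$ as $\sigma\to\infty$. The Cauchy-Riemann equations give
\[
\Phi'=P_t-iP_\sigma,\qquad V_t=P_t\sin\beta-P_\sigma\cos\beta,\qquad V_\sigma=P_t\cos\beta+P_\sigma\sin\beta.
\]
Writing $A:=\nabla F(P)$ and integrating by parts in $t$, we find
\[
-\Gamma'(\sigma)=\int_0^{N\pi}\big(\ip{AP_t,V_\sigma}-\ip{AP_\sigma,V_t}\big)\,dt=\int_0^{N\pi}\re\big(e^{-i\beta}\ip{A\Phi',\Phi'}\big)\,dt.
\]
The last integrand is nonnegative because $A$ is $(\pi/2-\beta)$-sectorial. Hence $\Gamma(0+)\ge0$.
\end{proof}

We can now prove the main result of this section.

\begin{Theorem}\label{thm:cycle}
For any points $x^0,\ldots,x^N\in\R^n$ with $x^N=x^0$ and any $b\in\R^n$, we have
\begin{equation}\label{cycle}
\nu(T)^2\sum_{k=0}^{N-1}\norm{x^{k+1}-x^k}^2\le\sum_{k=0}^{N-1}\norm{x^{k+1}-J(x^k)-b}^2.
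\end{equation}
\end{Theorem}
\begin{proof}
We may assume that $\nu:=\nu(T)>0$. Put $\beta:=\arcsin\nu\in(0,\pi/6]$, so that $\theta(T)\le\pi/2-\beta$. Let $y_k:=J(x^k)$ and $u_k:=R(x^k)$. Then $(y_k,u_k)\in\gph T$ and $x^k=y_k+u_k$. We apply Parseval's formula to \eqref{cycle}. The frequency $m=0$ contributes nothing to the left-hand side, and $b$ affects no other frequency. In view of \eqref{mult}, it suffices to check for each $m=1,\ldots,N-1$ that
\begin{equation}\label{form}
\norm{\widehat u+se^{i\pi a/2}\widehat y}^2-\nu^2s^2\norm{\widehat y+\widehat u}^2-2\nu s\re\big(e^{i\phi}\ip{\widehat y,\widehat u}\big)\ge0,
\end{equation}
where the index $m$ is omitted and $\phi=\phi(a)$.

Write $e^{i\pi a/2}=c_1+ic_2$ with $c_1,c_2$ real, so that $s=2c_1>0$. The left-hand side of \eqref{form} equals
\[
(1-4\nu^2c_1^2)\norm{\widehat u}^2+(1-\nu^2)s^2\norm{\widehat y}^2+2s\re\big(\kappa\ip{\widehat y,\widehat u}\big),\qquad\kappa:=(1-2\nu^2)c_1+ic_2-\nu e^{i\phi}.
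\]
The first two coefficients are nonnegative because $\nu\le1/2$. Hence \eqref{form} holds once we show that
\begin{equation}\label{disc}
(1-4\nu^2c_1^2)(1-\nu^2)-|\kappa|^2=2\nu\big[(1-2\nu^2)c_1\cos\phi+c_2\sin\phi-\nu\big]
\end{equation}
is nonnegative. We have $1-2\nu^2\ge\nu$, again because $\nu\le1/2$, and $\cos\phi\ge0$ by Lemma~\ref{lem:phase}. With $p$ and $\tau$ from that lemma, the bracket in \eqref{disc} is therefore at least
\[
c_2\sin\phi-\nu(1-c_1\cos\phi)=\frac{4p\tau-2\nu(p^2+\tau^2)}{(1+p^2)(1+\tau^2)}\ge0.\qedhere
\]
\end{proof}

Closing up an arbitrary path gives the form of \eqref{cycle} that we need later.

\begin{Corollary}\label{cor:open}
For any points $x^0,\ldots,x^l\in\R^n$ and any $z\in\R^n$, we have
\[
\nu(T)^2\sum_{k=0}^{l-1}\norm{x^{k+1}-x^k}^2\le20\,\norm{x^0-z}\,\norm{R(x^0)-R(z)}+\sum_{k=0}^{l-1}\norm{x^{k+1}-J(x^k)-R(z)}^2.
\]
\end{Corollary}
\begin{proof}
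Put $b:=R(z)$, $d:=\norm{x^0-z}$, and $r:=\norm{R(x^0)-b}\le d$. Call $\norm{x'-J(x)-b}^2$ the cost of a step from $x$ to $x'$. By Theorem~\ref{thm:cycle}, it suffices to join $x^l$ to $x^0$ by a path whose total cost exceeds $20dr$ by an arbitrarily small amount.

The mapping $J+b$ is firmly nonexpansive and fixes $z$. Its iterates from $x^l$ have zero cost and converge to a fixed point $z'$. So we can reach $z'$ at arbitrarily small cost. The segment $[z',z]$ consists of fixed points, and crossing it in $M$ equal steps costs $\norm{z-z'}^2/M$, which is also arbitrarily small.

To go from $z$ to $x^0$, fix $N\in\N$ and use the points
\[
z_i:=(I+NR)^{-1}\Big(\big(1-\tfrac iN\big)(z+Nb)+\tfrac iN\big(x^0+NR(x^0)\big)\Big),\qquad i=0,\ldots,N.
\]
Both $(I+NR)^{-1}$ and $I-(I+NR)^{-1}$ are nonexpansive. Hence $\norm{z_{i+1}-z_i}$ and $\norm{R(z_i)-b}$ are at most $d/N+r$. Since $z_{i+1}-J(z_i)-b=(z_{i+1}-z_i)+(R(z_i)-b)$, the cost is at most $4N(d/N+r)^2$. If $r>0$, the choice $N=\lceil d/r\rceil\le2d/r$ bounds it by $20dr$. If $r=0$, let $N\to\infty$.
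\end{proof}

\section{Inexact Proximal Point Method with Constant Tolerance}\label{sec:method}

In this section we state the method, prove that it converges when $\nu<\nu(T)$, and show that it can cycle when $\nu>\nu(T)$.

\subsection{Algorithm Formulation and Motivating Examples}

\begin{Algorithm}\label{alg}\quad

\noindent{\bf Step 0} (initialization). Fix a metric $H$, a tolerance $\nu\ge0$, and a point $x^1\in\R^n$. Put $k:=1$.

\noindent{\bf Step 1} (inexact resolvent). Compute any point $x^{k+1}$ with
\begin{equation}\label{crit}
\norm{x^{k+1}-J_H(x^k)}_H\le\nu\norm{x^{k+1}-x^k}_H.
\end{equation}

\noindent{\bf Step 2} (update). Replace $k$ by $k+1$ and repeat Step~1.
\end{Algorithm}

\begin{Remark}\label{rem:check}
As observed in \cite{rock76}, condition \eqref{crit} can be verified without knowing the resolvent. Take $H=\lambda^{-1}I$ and $u\in T(x^{k+1})$. Then $x^{k+1}=J_H(x^{k+1}+\lambda u)$, so \eqref{crit} follows from $\norm{\lambda u+x^{k+1}-x^k}\le\nu\norm{x^{k+1}-x^k}$. The adaptive error control of \cite{kmt}, with scaling factor $\mu$, enforces \eqref{crit} with $\nu=1/\mu$.
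\end{Remark}

\begin{Example}[Asymmetric equilibrium problems]\label{ex:traffic}
Let $T=A^*G(A\,\cdot)+\partial g$, where $A$ is any matrix, $g$ is proper, l.s.c., and convex, and $G$ is $\mathcal C^1$, strongly monotone with modulus $m_G$, and Lipschitz with constant $L_G$. Traffic equilibrium with asymmetric link costs has this form in the path variables. In general, $T$ has no potential and is not strongly monotone. The bounds $\re\ip{\nabla G\,\xi,\xi}\ge m_G\norm{\xi}^2$ and $|\ip{\nabla G\,\xi,\xi}|\le L_G\norm{\xi}^2$ and Proposition~\ref{prop:classes}(i) give $\nu(T)\ge\min\{1/2,m_G/L_G\}$, whatever $A$ and $g$ are.
\end{Example}

\begin{Example}[Saddle operators]
Let $T(x,y)=(\nabla h(x)+A^*y,\,b-Ax)$, where $h$ is convex and $\mathcal C^2$ and $A\ne0$. Choose real vectors $\xi_1,\xi_2$ with $\ip{A\xi_1,\xi_2}\ne0$ and put $\xi=(\varepsilon\xi_1,i\xi_2)$. Then $\ip{\nabla T\,\xi,\xi}$ has real part $\mathcal O(\varepsilon^2)$ and imaginary part $2\varepsilon\ip{A\xi_1,\xi_2}$. Thus $\theta(T)=\pi/2$ and $\nu(T)=0$. In contrast, the dual problem is governed by a subdifferential, for which $\nu(T)=1/2$.
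\end{Example}

\subsection{Convergence Analysis}

Corollary~\ref{cor:open} controls the sum of the squared steps. To control the sum of the steps themselves, we need a geometric lemma. For an affine function $f$ on $\R^d$, write $|f|_\B:=\max_\B|f|=\norm{\nabla f}+|f(0)|$.

\begin{Lemma}\label{lem:geom}
For each integer $d\ge0$ and each $\varepsilon\in(0,1)$, there is a constant $C(d,\varepsilon)$ with the following property. Let $U\subset\B\subset\R^d$ be nonempty and convex, let $f_0,\ldots,f_N$ be affine with $|f_k-f_{k-1}|_\B\le s_k$, and let $h_0\colon U\to\R$ be convex with $h_0\ge f_0$. Then the functions $h_k:=\max\{h_{k-1},f_k\}$ satisfy
\[
\sum_{k=1}^N\sup_U(h_k-h_{k-1})\le\varepsilon\sum_{k=1}^Ns_k+C(d,\varepsilon)\sup_U(h_N-h_0).
\]
In particular, any points $q_0=0,q_1,\ldots,q_N\in\B$ satisfy
\begin{equation}\label{hull}
\sum_{k=1}^N\dist\big(q_k,\conv\{q_0,\ldots,q_{k-1}\}\big)\le\varepsilon\sum_{k=1}^N\norm{q_k-q_{k-1}}+C(d,\varepsilon).
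\end{equation}
\end{Lemma}
\begin{proof}
Inequality \eqref{hull} is the case $U=\B$, $f_k=\ip{q_k,\cdot}$, $h_0=0$. We prove the general statement by induction on $d$. For $d=0$ the sum telescopes. Let $d\ge1$, and put $C':=C(d-1,\varepsilon/4)$ and $\tau:=\varepsilon/(6C'+6)$. For $k\le l$, define
\[
L_{kl}:=\sum_{k<i\le l}s_i,\qquad\Delta_{kl}:=\sup_U(h_l-h_k),\qquad U_{kl}:=\{u\in U\mid h_k(u)-f_k(u)\le L_{kl}\}.
\]
Then $\Delta_{kl}\le L_{kl}$, the set $U_{kl}$ is convex, and $h_l=h_k$ outside $U_{kl}$. Call a set {\em thin} if it lies within distance $\tau$ of some hyperplane. In a convex set that is not thin, we can choose $d+1$ points, each at distance more than $\tau$ from the affine hull of the previous ones. Such a set thus has volume at least $\tau^d/d!$.

{\em Claim 1: If $U_{kl}$ is thin, then}
\[
\sum_{k<i\le l}\Delta_{i-1,i}\le\frac\varepsilon2L_{kl}+C'(\Delta_{kl}+2\tau L_{kl}).
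\]
We may assume that $U_{kl}\ne\emptyset$. Choose a unit vector $e$ and $t_0\in[-1,1]$ such that $|\ip{e,u}-t_0|\le\tau$ on $U_{kl}$. Let $\Pi$ be the orthogonal projection onto $e^\perp$. For $u'\in U':=\Pi U_{kl}$ and $k\le i\le l$, put
\[
f'_i(u'):=(f_i-f_k)(u'+t_0e)+\tau L_{ki},\qquad h'_k(u'):=\inf\{(h_k-f_k)(u)\mid u\in U_{kl},\ \Pi u=u'\},
\]
and let $h'_i:=\max\{h'_{i-1},f'_i\}$ for $i>k$. The function $h'_k$ is convex, $h'_k\ge0=f'_k$, and $|f'_i-f'_{i-1}|_\B\le(\sqrt2+\tau)s_i\le2s_i$. For $u\in U_{kl}$ and $k\le j<i\le l$, we have
\begin{equation}\label{sandwich}
(f_i-f_j)(u)\le(f'_i-f'_j)(\Pi u)\le(f_i-f_j)(u)+2\tau L_{kl}.
\end{equation}
The first inequality with $j=k$ gives $(f_i-h_k)(u)\le(f'_i-h'_k)(\Pi u)$. Together with the other values of $j$, it yields $(h_i-h_{i-1})(u)\le(h'_i-h'_{i-1})(\Pi u)$. The second inequality with $j=k$ gives $f'_i(\Pi u)\le(h_k-f_k)(u)+\Delta_{kl}+2\tau L_{kl}$. Taking the infimum over each fiber, we get $h'_l-h'_k\le\Delta_{kl}+2\tau L_{kl}$ on $U'$. The induction hypothesis now proves the claim.

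{\em Claim 2: If $U_{kl}$ is not thin, then}
\[
\Delta_{kl}\le\tau L_{kl}+\frac1\kappa\int_U(h_l-h_k)\,du,\quad\text{where }\;\kappa:=\frac{(\tau^2/12)^d}{2\,d!}.
\]
We may assume that $\Delta_{kl}>\tau L_{kl}$. Choose $i\in(k,l]$ and $u_0\in U$ with $(f_i-h_k)(u_0)\ge\frac34\Delta_{kl}$. The concave function $f_i-h_k$ is at least $-2L_{kl}$ on $U_{kl}$. With $t:=\tau/12$, it is therefore at least $\frac34\Delta_{kl}-3tL_{kl}\ge\frac12\Delta_{kl}$ on $(1-t)u_0+tU_{kl}$. This subset of $U$ has volume at least $2\kappa$, and the claim follows.

Now split $1,\ldots,N$ into consecutive groups $(k,l]$, starting from $k=0$. Here $l$ is the first index after $k$ for which $U_{kl}$ is not thin, or $l=N$ if there is no such index. In each group, either $l=k+1$ or Claim~1 applies to $(k,l-1]$. Since $\Delta_{l-1,l}\le\Delta_{kl}$, we obtain
\[
\sum_{k<i\le l}\Delta_{i-1,i}\le\Big(\frac\varepsilon2+2C'\tau\Big)L_{kl}+(C'+1)\Delta_{kl}.
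\]
Estimate $\Delta_{kl}$ by $\Delta_{0N}$ in the last group and by Claim~2 in all other groups. The integrals add up to at most $2^d\Delta_{0N}$, and $(3C'+1)\tau\le\varepsilon/2$. The lemma follows with $C(d,\varepsilon):=(C'+1)(1+2^d/\kappa)$.
\end{proof}

Here is the convergence theorem. Norms and distances in its statement are taken in the metric $H$.

\begin{Theorem}\label{thm:conv}
Let $\{x^k\}$ be generated by Algorithm~{\rm\ref{alg}} with $\delta:=\nu(T)-\nu>0$, and let $Z:=T^{-1}(0)$. If $Z=\emptyset$, then $\norm{x^k}\to\infty$. If $Z\ne\emptyset$, then the following assertions hold with a constant $C$ depending only on $n$ and $\delta$:
\begin{enumerate}[\bf(i)]
\item The sequence $\{x^k\}$ converges to some $\bar x\in Z$, and
\[
\sum_{k=1}^\infty\norm{x^{k+1}-x^k}\le C\dist(x^1,Z).
\]
\item The residual $\min_{i\le k}\norm{x^i-J_H(x^i)}$ is at most $2C\dist(x^1,Z)/k$ and is $o(1/k)$ as $k\to\infty$.
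\item Suppose that $\dist(x,Z)\le M\norm{x-J_H(x)}^\alpha$ near $\bar x$ for some $M>0$ and $\alpha\in(0,1]$. Then $\{x^k\}$ converges R-linearly if $\alpha=1$, and $\norm{x^k-\bar x}=\mathcal O(k^{-\alpha/(1-\alpha)})$ if $\alpha<1$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Remark~\ref{rem:inv}, we may take $H=I$. Put $g^k:=x^k-x^{k+1}$. Condition \eqref{crit} reads $\norm{g^k-R(x^k)}\le\nu\norm{g^k}$, and hence
\begin{equation}\label{equiv}
\tfrac23\norm{R(x^k)}\le\norm{g^k}\le2\norm{R(x^k)}.
\end{equation}
Theorem~\ref{thm:cycle} applied to the cycle $x^1,\ldots,x^l,x^1$ gives
\[
\big(\nu(T)^2-\nu^2\big)\sum_{k<l}\norm{g^k}^2\le\norm{x^1-J(x^l)}^2.
\]
If $\{x^k\}$ has an accumulation point, it follows that $R(x^k)\to0$, so this point belongs to $Z$. This settles the case $Z=\emptyset$.

Let $Z\ne\emptyset$. By \eqref{equiv}, the sequence stops moving once it enters $Z$, so we assume that $x^1\notin Z$. After a translation, the origin is the point of $Z$ nearest to $x^1$. Corollary~\ref{cor:open}, condition \eqref{crit}, and Minkowski's inequality show that, for all $k<l$ and $z\in\R^n$,
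\begin{equation}\label{energy}
\delta\Big(\sum_{i=k}^{l-1}\norm{g^i}^2\Big)^{1/2}\le\Big(20\,\norm{x^k-z}\,\norm{R(x^k)-R(z)}\Big)^{1/2}+\sqrt{l-k}\,\norm{R(z)}.
\end{equation}
Taking $z\in Z$, we get
\begin{equation}\label{tail}
E_k:=\sum_{i=k}^\infty\norm{g^i}^2\le\frac{20}{\delta^2}\dist(x^k,Z)\,\norm{R(x^k)}.
\end{equation}
In particular, $R(x^k)\to0$. We prove (i) in three steps.

{\em Step 1: The residual is large near the start of a long block.} For $j\ge0$, let $v_j:=2^{-j}\norm{R(x^1)}$, and let $k_j$ be the first index with $\norm{R(x^{k_j})}\le v_j$. Put
\[
p_j:=x^{k_j},\qquad\ell_j:=\sum_{k_j\le k<k_{j+1}}\norm{g^k}.
\]
Either $k_j\to\infty$ or the sequence enters $Z$. In both cases its total length is $\sum_j\ell_j$. Let $c:=\delta^2/300$. We claim that, if $\ell_j>0$, then
\begin{equation}\label{ball}
\norm{R(z)}>\delta v_j/6\quad\text{whenever }\;\norm{z-p_j}\le c\ell_j.
\end{equation}
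Indeed, for $k_j\le k<k_{j+1}$ we have $\norm{R(x^k)}>v_j/2$, and so $\norm{g^k}\ge v_j/3$. Denoting by $S^2$ the sum of $\norm{g^k}^2$ over these indices, we get $\sqrt{k_{j+1}-k_j}\le3S/v_j$ and $\ell_j\le3S^2/v_j$. If $\norm{R(z)}\le\delta v_j/6\le v_j/12$, then \eqref{energy} gives
\[
\frac{\delta^2S^2}4\le20\cdot\frac{13}{12}\,v_j\norm{p_j-z}.
\]
Thus $\ell_j\le260\,\delta^{-2}\norm{p_j-z}$, which proves \eqref{ball}.

{\em Step 2: Separation from later blocks.} Let $\ell_j>0$. The path $z_t:=(I+tR)^{-1}(p_j)$, $t\ge0$, is continuous, starts at $p_j$, and satisfies $p_j-z_t=tR(z_t)$. By \eqref{ball}, it cannot remain within distance $c\ell_j$ of $p_j$. Choose $t>0$ with $\norm{p_j-z_t}=c\ell_j$, and put $e_j:=R(z_t)/\norm{R(z_t)}$. Monotonicity of $R$ and \eqref{ball} give
\[
\ip{e_j,p_j-x}=c\ell_j+\ip{e_j,z_t-x}\ge c\ell_j-\frac{6\norm{R(x)}}{\delta v_j}\norm{z_t-x}\quad\text{for all }\;x\in\R^n.
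\]
We apply this to $x=0$ and to $x=p_{j+i}$ with $i\ge1$. In the latter case, $\norm{R(x)}\le2^{-i}v_j$ and $\norm{z_t-x}\le2\sum_{h=0}^{i-1}\ell_{j+h}$. Therefore
\begin{equation}\label{sep}
\ip{e_j,p_j}\ge c\ell_j,\qquad\ip{e_j,p_j-p_{j+i}}\ge c\ell_j-\frac{12}\delta\,2^{-i}\sum_{h=0}^{i-1}\ell_{j+h}.
\end{equation}

{\em Step 3: Normalization and summation.} Since boundedness is not yet known, we rescale. Put
\[
\rho_j:=\norm{x^1}+\sum_{i<j}\ell_i,\qquad q_j:=\frac{p_j}{\rho_j}\in\B,\qquad\sigma_j:=\frac{\ell_j}{\rho_j}.
\]
Then $\norm{q_{j+1}-q_j}\le2\sigma_j$. Moreover, $\rho_j(q_j-q_{j+i})$ is the convex combination of $p_j-p_{j+i}$ and $p_j$ with weights $\rho_j/\rho_{j+i}$ and $1-\rho_j/\rho_{j+i}$. As $\{\rho_j\}$ is nondecreasing, \eqref{sep} implies that
\begin{equation}\label{sep2}
\ip{e_j,q_j}\ge c\sigma_j,\qquad\ip{e_j,q_j-q_{j+i}}\ge c\sigma_j-\frac{12}\delta\,2^{-i}\sum_{h=0}^{i-1}\sigma_{j+h}.
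\end{equation}
Let $m$ be the least positive integer with $48\cdot2^{-m/2}\le c\delta/4$. Fix $N$ and put $\Lambda:=\sum_{j<N}\sigma_j$. For $i\ge m$ and $h<i$ we have $2^{-i}\le2^{-m/2}2^{-h/2}$. Hence \eqref{sep2} gives, for $j<N$,
\[
d_j:=\dist\Big(q_j,\conv\big(\{0\}\cup\{q_i\mid j+m\le i<N\}\big)\Big)\ge c\sigma_j-\frac{12}\delta\,2^{-m/2}\sum_{h=0}^{N-j-1}2^{-h/2}\sigma_{j+h}.
\]
This inequality also holds trivially when $\ell_j=0$. Since $\sum_h2^{-h/2}<4$, summation yields
\[
\sum_{j<N}d_j\ge\tfrac34c\Lambda.
\]

For each residue class modulo $m$, list the origin and then the points $q_j$ with $j<N$ in that class, in order of decreasing index. This polygon has length at most $1+2\Lambda$, and the distance from $q_j$ to the convex hull of its predecessors is at least $d_j$. Applying \eqref{hull} to these $m$ polygons with $\varepsilon:=c/(8m)$, we obtain
\[
\tfrac34c\Lambda\le\tfrac18c(1+2\Lambda)+mC(n,\varepsilon).
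\]
Thus $\Lambda\le\Lambda_0$ for a constant $\Lambda_0$ depending only on $n$ and $\delta$. Consequently,
\[
\rho_N=\rho_0\prod_{j<N}(1+\sigma_j)\le e^{\Lambda_0}\dist(x^1,Z)\quad\text{for all }\;N.
\]
This is the length bound with $C:=e^{\Lambda_0}$. The sequence therefore converges, and its limit lies in $Z$ because $R(x^k)\to0$. Assertion (i) is proved.

By \eqref{equiv} and (i), the sum of all residuals is at most $2C\dist(x^1,Z)$, and their sum over $k/2\le i\le k$ tends to zero. This gives (ii).

To prove (iii), we may assume that $E_k>0$ for all $k$. Put $s:=(1-\alpha)/(1+\alpha)$. The error bound, \eqref{equiv}, and \eqref{tail} provide $c'>0$ such that
\[
E_k-E_{k+1}=\norm{g^k}^2\ge c'E_k^{1+s}\quad\text{for all large }\;k.
\]
If $\alpha=1$, then $E_k$ decays geometrically, and so does $\sum_{i\ge k}\norm{g^i}\le\sum_{i\ge k}\sqrt{E_i}$. If $\alpha<1$, convexity of $t^{-s}$ gives $E_{k+1}^{-s}-E_k^{-s}\ge sc'$, whence $E_k=\mathcal O(k^{-1/s})$. Then
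\[
\sum_{i=k}^{2k-1}\norm{g^i}\le\sqrt{kE_k}=\mathcal O\big(k^{-\alpha/(1-\alpha)}\big),
\]
and summing over $k,2k,4k,\ldots$ completes the proof.
\end{proof}

\begin{Remark}
Under the error bound in (iii), the rate of Borwein, Li and Tam \cite[Theorem~3.3]{blt} for exact iterations of a general averaged mapping is $\mathcal O(k^{-\alpha/(2(1-\alpha))})$. An angle below $\pi/2$ doubles this exponent, even in the presence of errors. For $\alpha=(1-q)/q$, our exponent becomes $(1-q)/(2q-1)$, the one obtained in \cite{kmt} for objectives with KL exponent $q\in(1/2,1)$.
\end{Remark}

\subsection{Sharpness of the Threshold}

The two terms in \eqref{threshold} correspond to two kinds of cycles. A tolerance above $1/2$ allows a reflection through a solution, and a tolerance above $\cos\theta(T)$ allows a slow rotation around it.

\begin{Theorem}\label{thm:sharp}
Suppose that $T$ is not a constant mapping and that $\nu>\nu(T)$. Then there are a point $(\bar y,\bar u)\in\gph T$ and a metric $H$ such that Algorithm~{\rm\ref{alg}} applied to $T-\bar u$ admits a nonconstant periodic sequence in every neighborhood of the solution $\bar y$.
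\end{Theorem}
\begin{proof}
Let $(\bar y,\bar u)$ be a smooth point with tangent space $L$. In this proof, $J_H$ denotes the resolvent of $T-\bar u$. Then
\begin{equation}\label{lin}
J_H(\bar y+\xi+H^{-1}\eta)=\bar y+\xi+o\big(\norm{(\xi,\eta)}\big)\quad\text{as }\;(\xi,\eta)\to0\;\text{ in }\;L.
\end{equation}

{\em Case 1: $\nu>1/2$.} Since $T$ is not constant, neither is the Lipschitz mapping $R$. So we can choose the smooth point and $(\xi,\eta)\in L$ with $\eta\ne0$. Take $H=\lambda^{-1}I$ and $x^k:=\bar y+(-1)^kt(\xi+\lambda\eta)$. By \eqref{lin}, the ratio of the error to the step in \eqref{crit} tends to $\norm{2\xi+\lambda\eta}/(2\norm{\xi+\lambda\eta})$ as $t\downarrow0$. This is smaller than $\nu$ when $\lambda$ is large.

{\em Case 2: $\cos\theta(T)<\nu\le1/2$.} Choose the smooth point and $(\xi,\eta)\in L+iL$ with $\re\ip{\eta,\xi}<\nu|\ip{\eta,\xi}|$. Form the $n\times2$ matrices $X:=[\re\x, \im\xi]$ and $Y:=[\re\eta, \im\eta]$, whose columns are the real and imaginary parts of $\xi$ and $\eta$, and let $G:=X^*Y$. The symmetric part $S$ of $G$ is positive semidefinite, with $\tr S=\re\ip{\eta,\xi}$, and $G_{12}-G_{21}=\im\ip{\eta,\xi}\ne0$.

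Replacing $(X,Y)$ by $(XB,YB)$ with $\det B=1$ preserves the skew part of $G$, and it can bring $S$ arbitrarily close to $\sqrt{\det S}\,I$. Since $2\sqrt{\det S}\le\tr S$, the matrix $G$ then approaches a positive multiple of a rotation through an angle $\psi_0$ with $0\le\cos\psi_0<\nu$. By continuity of the polar decomposition, we may assume that $G=PQ$, where $P$ is symmetric positive definite with condition number $\kappa^2$, the matrix $Q$ is the rotation through an angle $\psi$, and
\begin{equation}\label{cond}
\kappa|\cos\psi|<\nu.
\end{equation}
Put $Y_0:=YQ^{-1}$, so that $X^*Y_0=P$ and $X$ has rank two. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $X$. The matrix $H_0:=Y_0P^{-1}Y_0^*+\Pi$ is positive definite and satisfies $H_0X=Y_0$. Hence $X^*H_0X=P$ and $H_0^{-1}Y=XQ$.

Take $H:=\lambda^{-1}H_0$, and identify $\R^2$ with $\C$, so that $Q$ is multiplication by $e^{i\psi}$. Since $(Xz,Yz)\in L$ for all $z\in\R^2$, formula \eqref{lin} gives
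\[
J_H(\bar y+Xz)=\bar y+X\Big(\frac z{1+\lambda e^{i\psi}}\Big)+o(|z|).
\]
Note that $\sin\psi\ne0$ by \eqref{cond}. Let $\zeta:=\exp(-i\lambda/\sin\psi)$ and $x^k:=\bar y+tX(\zeta^k)$. This sequence has period $N$ when $\lambda=2\pi|\sin\psi|/N$. As $t\downarrow0$, the ratio of the error to the step in \eqref{crit} is at most
\[
\kappa\,\frac{|\zeta-(1+\lambda e^{i\psi})^{-1}|}{|\zeta-1|}+o(1),
\]
uniformly in $k$. As $N\to\infty$, the fraction tends to $|e^{i\psi}\sin\psi-i|=|\cos\psi|$. By \eqref{cond}, condition \eqref{crit} holds if we first choose $N$ large and then $t$ small.
\end{proof}

\begin{Remark}
The scope of Theorems~\ref{thm:conv} and \ref{thm:sharp} is as follows:
\begin{enumerate}[\bf(i)]
\item The threshold is exact over all metrics and solvable right-hand sides. For one fixed metric and one right-hand side, a larger tolerance may be safe.
\item The threshold is also exact, with the standard metric, for the class of operators of angle at most $\theta$ when $n\ge2$. Case~1 uses $H=\lambda^{-1}I$. So does Case~2 when $T$ is the rotation through $\theta$ in the first two coordinates and zero in the others.
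\item We do not treat the borderline $\nu=\nu(T)$, variable proximal parameters, or infinite dimensions. The constants in Theorem~\ref{thm:cycle} and in \eqref{tail} do not depend on $n$. The length constant does, and we have not tried to optimize it.
\end{enumerate}
\end{Remark}

\section{Applications to Variational Inequalities and Convex Optimization}\label{sec:appl}

We first consider the variational inequality of finding $\bar x\in\R^n$ such that
\begin{equation}\label{vi}
\ip{F(\bar x),x-\bar x}+g(x)-g(\bar x)\ge0\quad\text{for all }\;x\in\R^n.
\end{equation}
It is problem \eqref{inclusion} with $T=F+\partial g$. The next result uses only a computable stopping test.

\begin{Corollary}
Let $F$ and $g$ be as in Proposition~{\rm\ref{prop:classes}(i)} with $\theta<\pi/2$, and suppose that \eqref{vi} is solvable. Fix $\lambda>0$ and $0\le\nu<\min\{1/2,\cos\theta\}$. Then every sequence satisfying
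\[
\dist\big(0,\ \lambda F(x^{k+1})+\lambda\partial g(x^{k+1})+x^{k+1}-x^k\big)\le\nu\norm{x^{k+1}-x^k}\quad\text{for all }\;k\in\N
\]
has finite length and converges to a solution of \eqref{vi}.
\end{Corollary}
\begin{proof}
Combine Proposition~\ref{prop:classes}(i), Remark~\ref{rem:check}, and Theorem~\ref{thm:conv}.
\end{proof}

For the problems of Example~\ref{ex:traffic}, any $\nu<\min\{1/2,m_G/L_G\}$ can thus be used. Next we identify the operators for which the parameter range of \cite{kmt} remains valid.

\begin{Corollary}
For a maximal monotone operator $T$ on $\R^n$, the following are equivalent:
\begin{enumerate}[\bf(i)]
\item For every $\nu<1/2$, every metric, and every $\bar u$ in the range of $T$, all sequences generated by Algorithm~{\rm\ref{alg}} for $T-\bar u$ converge.
\item $\theta(T)\le\pi/3$.
\end{enumerate}
These conditions hold if $T$ is 3-cyclically monotone. More generally, if \eqref{anglebdd} holds with some $\sigma\ge1$, then the conclusion of {\rm(i)} holds for every $\nu<1/(2\sqrt\sigma)$.
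\end{Corollary}
\begin{proof}
We have $\nu(T)=1/2$ if and only if $\theta(T)\le\pi/3$, and constant mappings have angle zero. The equivalence thus follows from Theorems~\ref{thm:conv} and \ref{thm:sharp}. The remaining statements follow from Proposition~\ref{prop:classes}(ii) and Theorem~\ref{thm:conv}.
\end{proof}

\begin{Remark}
The case $\theta(T)=0$ covers the three methods of \cite{kmt} on convex problems, with scaling factor $\mu>2$. Their inexact proximal point method generates sequences of Algorithm~\ref{alg} for $T=\partial g$ and $\nu=1/\mu$. The multipliers of their augmented Lagrangian method form such a sequence for the negative dual function, as shown in the proof of \cite[Theorem~4.8]{kmt}. Their inexact gradient method is also of this form when the objective $f$ is convex with $L$-Lipschitz gradient, because $I-\nabla f/L$ is then the proximal mapping of a convex function \cite{bc}. In each case, Theorem~\ref{thm:conv} shows that the sequence escapes to infinity only if the corresponding problem has no solution. Otherwise it has finite length and converges, with no KL assumption.
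\end{Remark}

\begin{thebibliography}{99}

\bibitem{bh} J.-B. Baillon and G. Haddad, Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, {\em Israel J. Math.} {\bf 26} (1977), 137--150.

\bibitem{bc} H. H. Bauschke and P. L. Combettes, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

\bibitem{bdlm} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of \L ojasiewicz inequalities: Subgradient flows, talweg, convexity, {\em Trans. Amer. Math. Soc.} {\bf 362} (2010), 3319--3363.

\bibitem{blt} J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of H\"older regularity, arXiv:1510.06823.

\bibitem{bb} H. Brezis and F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, {\em Adv. Math.} {\bf 18} (1975), 115--147.

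\bibitem{phase} C. Chen, D. Zhao, W. Chen, S. Z. Khong and L. Qiu, Phase of nonlinear systems, arXiv:2012.00692.

\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, {\em J. Geom. Anal.} {\bf 25} (2015), 1211--1239.

\bibitem{ddd} A. Daniilidis, R. Deville and E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, {\em J. Optim. Theory Appl.} {\bf 182} (2019), 81--109.

\bibitem{hanhe} D. Han and B. He, A new accuracy criterion for approximate proximal point algorithms, {\em J. Math. Anal. Appl.} {\bf 263} (2001), 343--354.

\bibitem{kaplan} S. Kaplan, Abstract boundary value problems for linear parabolic equations, {\em Ann. Scuola Norm. Sup. Pisa} {\bf 20} (1966), 395--419.

\bibitem{kmt} P. D. Khanh, B. S. Mordukhovich and D. B. Tran, A new inexact gradient descent method with applications to nonsmooth convex optimization, arXiv:2303.08785.

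\bibitem{lmt} B. K. Le, B. S. Mordukhovich and M. A. Th\'era, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536.

\bibitem{lrs} X. Li, R. T. Rockafellar and D. Sun, Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization, arXiv:2609.23519.

\bibitem{mp} P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, {\em Geom. Dedicata} {\bf 38} (1991), 211--227.

\bibitem{mr} A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, {\em IEEE Trans. Automat. Control} {\bf 42} (1997), 819--830.

\bibitem{rock76} R. T. Rockafellar, Monotone operators and the proximal point algorithm, {\em SIAM J. Control Optim.} {\bf 14} (1976), 877--898.

\bibitem{rock85} R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf 2} (1985), 167--184.

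\bibitem{ss-proj} M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, {\em J. Convex Anal.} {\bf 6} (1999), 59--70.

\bibitem{ss-hpe} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, {\em Set-Valued Anal.} {\bf 7} (1999), 323--345.

\bibitem{st} E. Stepanov and Y. Teplitskaya, Self-contracted curves have finite length, {\em J. London Math. Soc.} {\bf 96} (2017), 455--481.

\bibitem{vg} P. Vernimmen and F. Glineur, Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions, arXiv:2506.17145.

\bibitem{wick} R. F. Wick, Solution of the field problem of the germanium gyrator, {\em J. Appl. Phys.} {\bf 25} (1954), 741--756.

\bibitem{zf} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, {\em SIAM J. Control} {\bf 6} (1968), 89--108.

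\end{thebibliography}
\end{document}
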